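# A self-blocking randomized Gauss-Seidel method for least squares problems with an unknown column paving

Claude

*Autonomous unpublished manuscript*

**Abstract:** Randomized block Gauss-Seidel is fast when it is given a good column paving. We show that it suffices for such a paving to exist. Suppose that some paving into blocks of at most $k$ columns reduces the error by a constant factor in $\alpha$ passes, and let $\chi$ bound the scaled condition number of the normal equations. Given $k,\alpha,\chi$ but not the paving, our method builds its own overlapping blocks. In exact arithmetic, it solves the problem at an expected cost of $\exp(O(\ln^{2/3}\chi\,\ln^{1/3}(2k\alpha)))$ passes, up to logarithmic factors. For a matrix with $n$ columns, this is almost linear time whenever $k\alpha=n^{o(1)}$ and $\chi=n^{O(1)}$. The result also holds for unknown overlapping decompositions with a stable partition of unity, and for symmetric positive definite systems.

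**Keywords:** linear least squares problem; block Gauss-Seidel; column paving; partition of unity; Hadamard product; almost linear time

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $n\ge2$, have full column rank. The least squares problem

$$\min_{x\in\mathbb R^n}\|b-Ax\|_2^2 \tag{1.1}$$

is equivalent to $Hx=f$, where $H=A^TA$ and $f=A^Tb$. We scale the columns to unit length, denote the number of nonzero entries of $A$ by $W$, and fix a number $\chi\ge n/\lambda_{\min}(H)$. Everything below also applies to a positive definite $H$ with unit diagonal that is given by its entries. In that case $W$ counts the nonzero entries of $H$.

The randomized Gauss-Seidel method of Leventhal and Lewis [2] has convergence factor at most $1-1/\chi$. Its block version (RBGS) [3–5] draws a set $T$ of columns and performs

$$x_T\leftarrow x_T+H_{TT}^{-1}(f-Hx)_T. \tag{1.2}$$

The sets usually come from a paving, that is, a partition of the columns. A paving that keeps nearly dependent columns together can remove the ill-conditioning altogether, but someone has to supply it.

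This difficulty led Liao, Lu and Yin [1], following Needell and Ward [6], to their two-step method (TRGS), which uses random pairs of columns. Larger random blocks and related methods are now known to remove the effect of a few large eigenvalues [7–9]. Random blocks are nevertheless no substitute for a good paving: in Example 4.1, even blocks of $n/2$ random columns fail. We therefore ask whether a method that is given no paving can be nearly as fast as RBGS with the best one.

We compare with a class that is larger than pavings and is standard in domain decomposition [14]. Write $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $\|z\|_H^2=z^THz$.

**Definition.** Let $k,\alpha\ge1$. Nonempty sets $S_1,\dots,S_p\subseteq\{1,\dots,n\}$ form a *$(k,\alpha)$-cover* for $H$ if each set has at most $k$ elements, each index lies in at most $k$ sets, and there are vectors $\varphi_a$ supported in $S_a$ with

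$$\sum_a\varphi_a=\mathbf 1,\qquad \sum_a\|\varphi_a\circ z\|_H^2\le\alpha\|z\|_H^2\quad\text{for all }z. \tag{1.3}$$

For a paving, (1.3) says $D\preceq\alpha H$, where $D$ is the block diagonal part of $H$. With the least such $\alpha$, the worst one-step factor of RBGS is exactly $1-1/(p\alpha)$, so $\alpha$ counts passes. Also, suppose that $P\preceq H\preceq\kappa P$ for some $P$ that is block diagonal after a permutation, with blocks of size at most $k$. Then $D\preceq\kappa P\preceq\kappa H$, so $H$ has a $(k,\kappa)$-cover.

Our main result, Theorem 2, assumes only that a $(k,\alpha)$-cover exists and that $k,\alpha,\chi$ are known. It solves (1.1) in $WK$ expected operations, up to logarithmic factors, where

$$K=\exp\Big(C\min\big\{\ln^{2/3}\chi\,\ln^{1/3}(2k\alpha),\ k^2\ln(2k\alpha)\big\}\Big) \tag{1.4}$$

and $C$ is an absolute constant. The first term is the important one. For $\chi=n^{O(1)}$ and $k\alpha=n^{o(1)}$, the cost is $Wn^{o(1)}$, which is also the bound one obtains when the cover is supplied.

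To our knowledge, no almost linear time solver was known for this class. The closest work is that of Jambulapati et al. [12], who learn a near-optimal preconditioner from a given dictionary, such as the diagonal matrices. Their cost grows with the dictionary, and here there are $\binom nk$ possible blocks. Sketching [13] requires dense linear algebra of order $n$. The bounds in [8, 9] are useful when the outlying eigenvalues are few, whereas a paving allows a constant fraction of them. The partitioning method of [11] is heuristic. Algorithms for Kadison–Singer pavings [10] control the norms of the blocks, which is a different objective.

The new ingredient is a rule for choosing blocks: group column $i$ with the columns $j$ for which entry $(i,j)$ of $(H\circ H^{-1})^{-1}$ is large. The matrix $H\circ H^{-1}$ is the relative gain array of control theory [16]. The other tools are known. We use continuation in a regularization parameter as in [12], Gauss-Seidel as a Gaussian sampler [17], and hashing to find large entries [18, 19]. The idea of letting a solver improve itself comes from adaptive multigrid [20].

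Section 2 proves that the rule produces a cover. Section 3 gives the fast method. Examples and conclusions follow in Sections 4 and 5, and the Appendix contains the proof of Theorem 2.

## 2. The block selection rule

Throughout, $G$ is a positive definite $n\times n$ matrix, $e_i$ is a coordinate vector, and powers of vectors are entrywise. We often use the Schur product theorem: if $X\preceq Y$ and $F\succeq0$, then $X\circ F\preceq Y\circ F$. Moreover, $G\circ F$ is positive definite when $F\succeq0$ has a positive diagonal.

**Algorithm 1. RBGS on given sets**

Input: $G$, $f$, an initial vector $x$, and sets $S_1,\dots,S_p$.

1. Choose $T$ uniformly among $S_1,\dots,S_p$.
2. Set $x_T\leftarrow x_T+G_{TT}^{-1}(f-Gx)_T$, and repeat.

The vectors $\varphi_a$ appear only in the analysis. The following estimate is known; see [15].

**Lemma 1.** *If the sets form a $(k,\alpha)$-cover for $G$, each step multiplies $E\|x-G^{-1}f\|_G^2$ by at most $1-1/(p\alpha)$.*

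*Proof.* Let $z$ be the error, and let $P_a$ be the $G$-orthogonal projection onto the vectors supported in $S_a$. A step with $S_a$ lowers $\|z\|_G^2$ by $\|P_az\|_G^2$. By (1.3),

$$\|z\|_G^2=\sum_a\langle P_az,\varphi_a\circ z\rangle_G\le\Big(\sum_a\|P_az\|_G^2\Big)^{1/2}\sqrt\alpha\,\|z\|_G .$$

Averaging over $a$ proves the claim. ∎

To construct partitions of unity, we measure a vector by its effect as a multiplier:

$$\nu(x)=\|G^{1/2}\operatorname{diag}(x)G^{-1/2}\|_F,\qquad \nu(x)^2=x^T(G\circ G^{-1})x.$$

If $\operatorname{cond}(G)\le\chi$, then

$$\nu(x\circ y)\le\nu(x)\nu(y),\qquad \|x\|_2\le\nu(x)\le\sqrt\chi\,\|x\|_2, \tag{2.1}$$

$$\|x\circ z\|_G\le\nu(x)\|z\|_G. \tag{2.2}$$

The lower bound in (2.1) holds because the matrix defining $\nu(x)$ has eigenvalues $x_1,\dots,x_n$. The other bounds are basic properties of the Frobenius norm.

For $y\in\mathbb R^S$, let $\nu_S(y)$ be the least value of $\nu(x)$ over all $x$ with $x_S=y$. Then $\nu_S(y)^2=y^TQ_Sy$ for a positive definite matrix $Q_S$. The norm $\nu_S$ also satisfies (2.1), as one sees by multiplying extensions and by extending with zeros.

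Now fix a $(k,\alpha)$-cover for $G$. We call $F\succeq0$ *accurate* if

$$\tfrac1{16}(G^{-1})_{SS}\preceq F_{SS}\preceq4(G^{-1})_{SS}\quad\text{for every set }S\text{ of the cover}. \tag{2.3}$$

The matrix $G^{-1}$ is accurate, and Section 3 constructs an accurate matrix of low rank. Put

$$N=(16\alpha k^2\,G\circ F)^{-1},\qquad \theta=\frac1{64\alpha^2k^7}.$$

**Lemma 2.** *If $F$ is accurate, then $0\prec N\preceq I$, and every set $S$ of the cover satisfies*

$$\theta\,\mathbf 1\mathbf 1^T\preceq N_{SS}\preceq Q_S^{-1}.$$

*Proof.* By (2.3), $F$ has a positive diagonal, so $N\succ0$. For $y$ supported in one set of the cover, (2.3) also gives

$$\tfrac1{16}\nu(y)^2\le y^T(G\circ F)y\le4\nu(y)^2.$$

Let $\Phi_a=\operatorname{diag}(\varphi_a)$. Condition (1.3) reads $\sum_a\Phi_aG\Phi_a\preceq\alpha G$. Its entrywise product with $F$ is $\sum_a\Phi_a(G\circ F)\Phi_a\preceq\alpha\,G\circ F$. Hence, for all $x$,

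$$k^2\sum_a\nu(\varphi_a\circ x)^2\le x^TN^{-1}x. \tag{2.4}$$

Each index lies in at most $k$ sets, so $\|x\|_2^2\le k\sum_a\|\varphi_a\circ x\|_2^2$. Together with (2.1) and (2.4), this gives $N\preceq I$.

Let $\omega$ be the sum of the $\varphi_a$ for which $S_a$ meets $S$. This sum has at most $k^2$ terms, and $\omega=1$ on $S$. By (2.4),

$$\nu_S(x_S)^2\le\nu(\omega\circ x)^2\le x^TN^{-1}x.$$

Minimizing over the entries of $x$ outside $S$ yields $Q_S\preceq(N_{SS})^{-1}$.

Finally, $G^{1/2}\Phi_aG^{-1/2}$ has rank at most $k$ and spectral norm at most $\sqrt\alpha$, so $\nu(\varphi_a)^2\le k\alpha$. The triangle inequality gives

$$\omega^TN^{-1}\omega\le k^4\cdot16\alpha k^2\cdot4k\alpha=1/\theta .$$

Thus $N\succeq\theta\omega\omega^T$, and we restrict this inequality to $S$. ∎

Small entries of $N$ cannot simply be discarded, because $\nu$ can magnify them by $\sqrt\chi$. The next lemma first suppresses them by taking powers and then restores an exact partition of unity. We use either of two choices of a threshold $\eta$ and a bound $\Xi$, where $t$ is any positive integer:

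$$\text{(a)}\quad \eta=\tfrac12\chi^{-1/t},\ \ \Xi=\frac{5t}{\eta}\Big(\frac k\theta\Big)^{t(t+2)/2};\qquad\quad \text{(b)}\quad \eta=\frac\theta2,\ \ \Xi=\Big(\frac{3k}\theta\Big)^{5k^2}. \tag{2.5}$$

**Lemma 3.** *Let $F$ be accurate, $\operatorname{cond}(G)\le\chi$ and $k\le\chi$. Suppose that each set $T_i$ contains $i$ and all $j$ with $|N_{ij}|\ge\eta$. Then, for every set $S$ of the cover, there are vectors $\psi_i\in\mathbb R^S$, $i\in S$, such that*

$$\operatorname{supp}\psi_i\subseteq T_i,\qquad \sum_{i\in S}\psi_i=\mathbf 1,\qquad \nu_S(\psi_i)\le\Xi .$$

*Proof.* Let $M=N_{SS}$, with columns $M_i$. From $M\preceq Q_S^{-1}$ we get $MQ_SM\preceq M\preceq I$, so $\nu_S(M_i)\le1$.

*Choice (a).* Write $M=\sum_ay_ay_a^T$. Then $\sum_a\nu_S(y_a)^2=\operatorname{tr}(Q_SM)\le k$. Let $V$ have as its columns all ordered products $y_{a_1}\circ\dots\circ y_{a_t}$. Then $VV^T$ is the entrywise $t$-th power of $M$. By (2.1) and the Cauchy–Schwarz inequality,

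$$\nu_S(Vc)\le k^{t/2}\|c\|_2\quad\text{for all }c .$$

Lemma 2 and the Schur product theorem give $VV^T\succeq\theta^t\mathbf 1\mathbf 1^T$. Hence $\mathbf 1=Vc$ for some $c$ with $\|c\|_2\le\theta^{-t/2}$.

Put $R=(k/\theta)^{t/2}$. Split $c=c'+c''$ orthogonally, where $c'$ is the component along the right singular vectors of $V$ with singular values at least $\eta/R$. Then $c'=V^Tu$ with $\|u\|_2\le R\theta^{-t/2}/\eta$. Setting $\rho=Vc''$, we obtain

$$\mathbf 1-\rho=\sum_{i\in S}u_iM_i^t,\qquad \|u\|_1\le R^2/\eta,\qquad \nu_S(\rho)\le R,\qquad \|\rho\|_\infty\le\eta .$$

Let $h=\mathbf 1+\rho+\dots+\rho^{t-1}$. Since $\nu_S(\mathbf 1)\le R$ and $\eta\le1/2$, we have $\nu_S(h)\le tR^t$ and $\|h\|_\infty\le2$. Multiplying the identity above by $h$ gives

$$\mathbf 1=\rho^t+\sum_{i\in S}u_i\,h\circ M_i^t .$$

Split $M_i^t=p_i+q_i$ into its parts inside and outside $T_i$. Then $\|q_i\|_\infty\le\eta^t\le1/\chi$. Therefore $\nu_S(q_i)\le\sqrt{k\chi}/\chi\le1$ and $\nu_S(p_i)\le2$. Define

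$$w=\rho^t+\sum_{i\in S}u_i\,h\circ q_i,\qquad \psi_i=u_i\,h\circ p_i+w_ie_i .$$

The $\psi_i$ have the required supports and sum to $\mathbf 1$. Moreover, $\|w\|_\infty\le(1+2\|u\|_1)/\chi$ and $\nu_S(e_i)\le\sqrt\chi$. Consequently,

$$\nu_S(\psi_i)\le\frac{2tR^{t+2}}\eta+\frac{3R^2}\eta\le\Xi .$$

*Choice (b).* Lemma 2 gives $M_{ii}\ge\theta$ and $\nu_S(\mathbf 1)\le\theta^{-1/2}$. Consider the entrywise product

$$v_i=\prod_{j\in S\setminus T_i}\frac{M_i-M_{ij}\mathbf 1}{M_{ii}-M_{ij}} .$$

It equals $1$ at $i$ and vanishes outside $T_i$. Each factor has norm at most $3/\theta$, so $\nu_S(v_i)\le(3/\theta)^k$. The vector $g=\sum_iv_i^2$ has all entries at least $1$, and $\nu_S(g)\le k(3/\theta)^{2k}$.

Since $\prod_{j\in S}(\mathbf 1-g/g_j)=0$, telescoping gives

$$g^{-1}=\sum_{l\in S}\frac1{g_l}\prod_{j\in S,\,j<l}(\mathbf 1-g/g_j).$$

Thus $\nu_S(g^{-1})\le k\big(2k(3/\theta)^{2k}\big)^k$, and the vectors $\psi_i=v_i^2\circ g^{-1}$ have the stated properties. ∎

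**Theorem 1.** *Let $G$ have a $(k,\alpha)$-cover, with $\operatorname{cond}(G)\le\chi$ and $k\le\chi$. Let $F$ be accurate, and take $\eta,\Xi$ from (2.5). Then any sets $T_1,\dots,T_n$ with*

$$\{i\}\cup\{j:|N_{ij}|\ge\eta\}\subseteq T_i\subseteq\{i\}\cup\{j:|N_{ij}|\ge\eta/2\} \tag{2.6}$$

*form an $(s,\Gamma)$-cover for $G$, where $s=1+4/\eta^2$ and $\Gamma=\alpha k^2\Xi^2$.*

*Proof.* The rows and columns of $N$ have Euclidean norm at most $1$. This bounds both the sizes and the overlap by $s$.

Apply Lemma 3 to each $S_a$, and extend the resulting vectors to $\psi_{a,i}\in\mathbb R^n$ with $\nu(\psi_{a,i})\le\Xi$. The vectors

$$\varphi_i'=\sum_{a:\,i\in S_a}\varphi_a\circ\psi_{a,i}$$

are supported in $T_i$ and sum to $\mathbf 1$. By (2.2) and (1.3),

$$\sum_i\|\varphi_i'\circ z\|_G^2\le k\sum_a\sum_{i\in S_a}\Xi^2\|\varphi_a\circ z\|_G^2\le\alpha k^2\Xi^2\|z\|_G^2 .\qquad∎$$

## 3. Self-blocking randomized Gauss-Seidel method

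The rule (2.6) appears circular, since it needs information about the inverses of $G$ and $G\circ F$. However, one cover serves both matrices, and it stays useful when $G$ changes by a bounded factor.

**Lemma 4.** *A $(k,\alpha)$-cover for $G$ is also*

1. *a $(k,\alpha)$-cover for $G+\lambda I$, if $\lambda\ge0$;*
2. *a $(k,\alpha)$-cover for $G\circ F$, if $F\succeq0$ has a positive diagonal;*
3. *a $(k,2\alpha)$-cover for $G'$, if $G'\preceq G\preceq2G'$.*

*Proof.* The diagonal of $\sum_a\Phi_aG\Phi_a\preceq\alpha G$ shows that $\sum_a\Phi_a^2\preceq\alpha I$, which gives the first claim. The second follows from the Schur product theorem. For the third, $\sum_a\Phi_aG'\Phi_a\preceq\alpha G\preceq2\alpha G'$. ∎

Next we construct an accurate $F$ without knowing the sets on which it must be accurate.

**Lemma 5.** *Fix a $(k,\alpha)$-cover for $G$, and suppose that an $(s,2\Gamma)$-cover $T_1,\dots,T_n$ for $G$ is known. Let $0<\delta_0<1$ and $r=\lceil32(k+\ln(8nk/\delta_0))\rceil$. Make $r$ independent runs of $\lceil2n\Gamma\ln(64nr/\delta_0)\rceil$ steps*

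$$y_T\leftarrow y_T-G_{TT}^{-1}(Gy)_T+\xi,\qquad \xi\sim\mathcal N(0,G_{TT}^{-1}), \tag{3.1}$$

*starting from $y=0$, with $T$ uniform among the $T_i$. If the results are $g_1,\dots,g_r$, then $F=\frac1r\sum_lg_lg_l^T$ is accurate with probability at least $1-\delta_0/2$.*

*Proof.* Step (3.1) resamples $y_T$ from its conditional law under $\mathcal N(0,G^{-1})$, so it preserves this distribution. Couple each run with a copy that starts from $\mathcal N(0,G^{-1})$ and uses the same sets and noise. The copies end at independent vectors $\hat g_l\sim\mathcal N(0,G^{-1})$.

The difference between a run and its copy follows the error recursion of Algorithm 1, and its initial mean squared $G$-norm is $n$. By Lemma 1 and Markov's inequality, $\|g_l-\hat g_l\|_G\le1/4$ for all $l$, except with probability $\delta_0/4$.

Let $S$ be a set of the fixed cover, and put $B=(G^{-1})_{SS}$. A standard Gaussian $q\times r$ matrix, $q\le r$, has all singular values within $\sqrt q+u$ of $\sqrt r$, except with probability $2e^{-u^2/2}$ [21, Theorem II.13]. Take $u=\sqrt r/4$. Then the singular values of

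$$r^{-1/2}B^{-1/2}\big[(\hat g_1)_S,\dots,(\hat g_r)_S\big]$$

lie in $[1/2,3/2]$, except with probability $2e^{-r/32}$. There are at most $nk$ sets, so these exceptions have total probability at most $\delta_0/4$.

Since $B^{-1}$ is a Schur complement of $G$, we have $\|B^{-1/2}z_S\|_2\le\|z\|_G$. Replacing $\hat g_l$ by $g_l$ therefore moves the singular values by at most $1/4$. They stay in $[1/4,2]$, which is (2.3). ∎

The large entries of $N$ can be found from a few products with $N$, by the standard hashing technique of [18, 19].

**Lemma 6.** *Let $0\preceq N\preceq I$ and $0<\eta,\delta_0<1$. Sets satisfying (2.6) can be found, with probability at least $1-\delta_0/4$, from $U=O(\eta^{-2}\ln^3(2n/\delta_0))$ products $Nv$ with $v\in\{0,\pm1\}^n$. Each product may have an error of $\eta/8$ in the maximum norm. The additional work is $O(nU\ln(2n/\delta_0))$.*

*Proof.* Label the indices by strings of $q=\lceil\log_2n\rceil$ bits, and give every label an extra bit equal to $1$. In one trial, assign to each index $j$, independently and uniformly, a sign $\sigma_j$ and one of $L=\lceil640(q+1)/\eta^2\rceil$ buckets. For each bucket and each bit position, multiply $N$ by the sum of the $\sigma_je_j$ over the indices in that bucket whose bit is $1$.

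Fix $(i,j)$ and consider the bucket of $j$. Entry $i$ of each of its $q+1$ products equals $\sigma_jN_{ij}$ times the corresponding bit of $j$, plus a term of mean square at most $\sum_lN_{il}^2/L\le1/L$. By Chebyshev's inequality, all these terms are at most $\eta/8$ in magnitude with probability at least $0.9$. In that case the total errors are at most $\eta/4$, and the extra bit gives $N_{ij}$ to this accuracy. If also $|N_{ij}|\ge\eta$, comparing the magnitudes with $\eta/2$ recovers the label of $j$.

Make $O(\ln(2n/\delta_0))$ trials. Except with probability $\delta_0/4$, a majority of them succeed for every pair $(i,j)$. For each row, bucket and trial, record the decoded label as a candidate. Estimate each candidate's entry by the median over the trials, and keep it if the estimate has magnitude at least $3\eta/4$. After adding $i$ to $T_i$, we have (2.6). ∎

**Algorithm 2. Self-blocking method**

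Input: $A$ (or $H$), $k$, $\alpha$, $\chi$ and $\delta\in(0,1)$.

Output: sets $T_1,\dots,T_n$ for use in Algorithm 1.

1. Set $T_i=\{i\}$ for all $i$. If $2k\alpha>\chi$, return these sets.
2. If the first term in (1.4) is the smaller, use choice (a) in (2.5) with $t=\lceil(\ln\chi/\ln(2k\alpha))^{1/3}\rceil$. Otherwise use choice (b). Take $s,\Gamma$ from Theorem 1, and set $J=\lceil\log_2\chi\rceil$ and $\delta_0=\delta/(J+1)$.
3. For $l=0,\dots,J$, put $G=H+2^{-l}I$ and do the following.
   - Using the current sets, construct $F$ by Lemma 5.
   - Find new sets by Lemma 6. Compute each product $Nv$ by applying Algorithm 1, with the current sets, to $(16\alpha k^2\,G\circ F)y=v$.
   - Replace the current sets by the new ones.

The algorithm reports failure if $F$ has a zero diagonal entry, or if the new sets exceed the bound $s$ on size or overlap. We count exact arithmetic operations, and a random sample has unit cost.

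**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $H$ be positive definite with unit diagonal, given by its entries or as $A^TA$. Assume that $H$ has a $(k,\alpha)$-cover and that $\chi\ge n/\lambda_{\min}(H)$. Define $K$ by (1.4).*

*Then Algorithm 2 uses at most $WK\ln^C(2\chi/\delta)$ operations in expectation. With probability at least $1-\delta$, it returns a $(K,K)$-cover for $H$ on which Algorithm 1 attains*

$$E\|x-x_*\|_H^2\le\varepsilon\|x_0-x_*\|_H^2,\qquad x_*=H^{-1}f,$$

*in at most $WK\ln(2/\varepsilon)$ expected operations, for every $f$, $x_0$ and $\varepsilon\in(0,1)$.*

*Proof.* See the Appendix.

**Remark 1.** If $\chi=n^{O(1)}$ and $2k\alpha\le n^\gamma$, then $K=n^{O(\gamma^{1/3})}$. In particular, $k\alpha=n^{o(1)}$ gives $K=n^{o(1)}$. For fixed $k$, the second term in (1.4) gives $K=(2\alpha)^{O(1)}$, and the condition number enters the cost only through logarithms.

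**Remark 2.** Upper bounds for $k$ and $\alpha$ suffice as input. The unknown cover is not recovered. Each stage uses the old sets only to solve linear systems and then discards them, so no loss accumulates over the stages.

## 4. Examples

Both examples are analytic. The first shows that random blocks have no guarantee like Theorem 2. The second shows that the theorem also applies where every nontrivial paving is slow.

**Example 4.1.** Let $k$ divide $n$, with $3\log_2n\le k=O(\log n)$, and let $\tau=n^{-2}$. Let $A$ be block diagonal with $k\times k$ blocks $I-(1-\tau)\mathbf 1\mathbf 1^T/k$, and permute its columns arbitrarily. There is a paving with $\alpha=1$, and after scaling we may take $\chi=n^5$. Theorem 2 gives the cost $Wn^{o(1)}$.

Let $z$ be the indicator vector of a block $S$, so that $Hz=\tau^2z$. Every proper principal submatrix of $H_{SS}$ has smallest eigenvalue at least $1/k$. Hence, if $S\not\subseteq T$, the $H$-orthogonal projection $P_T$ satisfies

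$$\|P_Tz\|_H^2=(Hz)_T^TH_{TT}^{-1}(Hz)_T\le k^2\tau^4=k\tau^2\|z\|_H^2 .$$

A uniformly random set of a given size at most $n/2$ contains $S$ with probability at most $2^{-k}$. So $EP_T$ has an eigenvalue at most $k\tau^2+2^{-k}\le2n^{-3}$. From the corresponding eigenvector, halving the mean error takes $\Omega(n^3)$ steps. The columns have equal norms, so this includes TRGS.

**Example 4.2.** Let $Z$ be the cyclic shift, and consider the blurring matrix $A=(I+Z/2)^d$. Take $d$ large, $w=10d$, and $n$ a multiple of $w$ with $n\le2^{d/3}\le2n$. After scaling we may take $\chi=n9^d=n^{O(1)}$.

*A good cover exists.* Let $\beta$ be the uniform probability vector on $\{0,\dots,w-1\}$, and let $\beta^{*d}$ be its $d$-fold cyclic convolution. Let $\varphi_a$ be the shift of $w\beta^{*d}$ by $aw$, for $0\le a<n/w$. These vectors sum to $\mathbf 1$, and their supports have size and overlap at most $10d^2$.

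The symbol of $A$ is $(1+e^{\mathrm i\omega}/2)^d$. Hence multiplication by a Fourier mode of frequency $\xi\in[-\pi,\pi]$ increases $\|Az\|_2$ by a factor of at most $\min\{e^{d|\xi|},3^d\}$. For each character $\zeta$ of $\mathbb Z_{n/w}$, the vector $\sum_a\zeta(a)\varphi_a$ is a sum of $w$ modes, with coefficients of modulus

$$|\hat\beta(\xi)|^d\le\min\{1,\pi/(w|\xi|)\}^d .$$

Treating $|\xi|\le1/d$ and $|\xi|>1/d$ separately, we see that multiplication by this vector increases $\|Az\|_2$ by a factor of at most $ew$. Averaging the squares over $\zeta$ gives (1.3) with $\alpha=(ew)^2$. Theorem 2 again gives the cost $Wn^{o(1)}$.

*No good paving exists.* Let $x$ be the indicator of a nonempty proper subset, and let $\Delta=Z-I$. The entries of $\Delta x$ lie in $\{0,\pm1\}$, and no two consecutive ones are equal and nonzero. Thus $\|\Delta^2x\|_2^2\ge\|\Delta x\|_2^2\ge2$. With $\sigma=|e^{\mathrm i\xi}-1|^2\le4$ and the unitary Fourier transform, this gives

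$$\sum_\xi\sigma(\sigma-\tfrac12)|\hat x(\xi)|^2\ge1 .$$

So the frequencies with $\sigma>1/2$ carry mass at least $1/14$. For $z_j=(-1)^j$, it follows that

$$\|A(x\circ z)\|_2^2=\sum_\xi\Big(\frac14+\frac\sigma2\Big)^d|\hat x(\xi)|^2\ge\frac{2^{-d}}{14},\qquad \|Az\|_2^2=n4^{-d}.$$

Every paving with at least two blocks therefore has $\alpha\ge2^d/(14n)\ge n^2/14$.

Both conclusions persist, up to constant factors, if the columns are permuted and $A$ is multiplied on the left by any $m\times n$ matrix with singular values in $[1,2]$. The resulting matrix need not have any convolution structure.

## 5. Conclusions

Suppose that a polynomially conditioned least squares problem has a paving with block size and pass count $n^{o(1)}$. We have shown that it can be solved in almost linear time without that paving. The same holds for overlapping covers with a stable partition of unity.

The result is asymptotic. Its constants are large, and we make no claim about floating point behavior or practical running times. It does not capture the gain of TRGS on columns sharing one dominant direction, which is the low-rank effect studied in [7–9]. We have not determined whether $K$ can be replaced by a fixed polynomial in $k$ and $\alpha$.

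## Appendix

*Proof of Theorem 2.* If $2k\alpha>\chi$, the singletons form a $(1,\chi)$-cover and $K\ge\chi^C$, so Lemma 1 proves the theorem. Assume from now on that $2k\alpha\le\chi$.

**Parameters.** We have $\ln(k/\theta)\le8\ln(2k\alpha)$. With choice (a),

$$\ln(s\Gamma)=O\Big(t^2\ln(2k\alpha)+\frac{\ln\chi}t\Big)=O\big(\ln^{2/3}\chi\,\ln^{1/3}(2k\alpha)\big).$$

With choice (b), $\ln(s\Gamma)=O(k^2\ln(2k\alpha))$. Since $k\le\Gamma$, any fixed power of $ks\Gamma$ is at most $K$ once $C$ is large enough.

**Correctness.** Put $G_l=H+2^{-l}I$. Then $\operatorname{cond}(G_l)\le\operatorname{cond}(H)\le\chi$. By Lemma 4, the unknown cover is a $(k,\alpha)$-cover for every $G_l$.

We show by induction that, if no earlier stage has failed, stage $l$ starts with an $(s,2\Gamma)$-cover for $G_l$. For $l=0$ the singletons qualify, because the diagonal part of $G_0$ is $2I\preceq2G_0$.

At stage $l$, Lemma 5 gives an accurate $F$, except with probability $\delta_0/2$. By Lemma 4, the current sets form an $(s,2\Gamma)$-cover for $N^{-1}=16\alpha k^2\,G_l\circ F$. By Lemma 2, $N\preceq I$. So the energy norm of this system dominates the maximum norm, and the initial squared error from $y=0$ is $v^TNv\le n$.

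Use $\lceil2n\Gamma\ln(256nU/(\eta^2\delta_0))\rceil$ steps for each of the $U$ products. By Lemma 1 and Markov's inequality, all errors are then at most $\eta/8$, except with probability $\delta_0/4$. Lemma 6 yields sets satisfying (2.6), except with a further probability $\delta_0/4$.

By Theorem 1, the new sets form an $(s,\Gamma)$-cover for $G_l$. Since $G_{l+1}\preceq G_l\preceq2G_{l+1}$, Lemma 4 completes the induction. At the end, $2^{-J}\le\lambda_{\min}(H)$ gives $H\preceq G_J\preceq2H$, so the output is an $(s,2\Gamma)$-cover for $H$. The total failure probability is at most $(J+1)\delta_0=\delta$.

**Cost.** Each step acts on a multiple of a matrix of the form

$$(H+\lambda I)\circ F=\frac1r\sum_{j=1}^r\operatorname{diag}(g_j)(H+\lambda I)\operatorname{diag}(g_j).$$

The sampler and the final solve are the case $r=1$, $g_1=\mathbf 1$.

Let $W_T$ count the nonzero entries in the columns indexed by $T$. In the least squares case, we ignore zero rows of $A$ and maintain the $r$ vectors $A(g_j\circ y)$. Initializing them costs $O(rW)$. Evaluating the residual on $T$ and updating these vectors costs $O(rW_T)$. If $H$ is given by its entries, the residual on $T$ is computed directly at the same cost.

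Forming and factoring the principal submatrix on $T$ costs $O(sW_T+rs^2+s^3)$. Every index lies in at most $s$ of the $n$ sets, so $EW_T\le sW/n$. A step therefore costs $O(rs^4W/n)$ in expectation. This bound also holds after an undetected failure, because the algorithm enforces the bound $s$.

There are $J+1$ stages. Each has $r+U$ runs of $O(n\Gamma\ln(2ks\chi/\delta))$ steps, together with the additional work in Lemma 6. The total is

$$W\,(ks\Gamma)^{O(1)}\ln^{O(1)}(2\chi/\delta)\le WK\ln^C(2\chi/\delta).$$

Finally, by Lemma 1, the solve on the returned sets needs $\lceil2n\Gamma\ln(1/\varepsilon)\rceil$ steps. Their expected cost is $O(s^4\Gamma W\ln(2/\varepsilon))$, which is at most $WK\ln(2/\varepsilon)$. ∎
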